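# Minimax Violation in Risk Sensitive Constrained MDP at Every Risk Level

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent maximizes expected reward over $K$ episodes of an unknown MDP with $S$ states, $A$ actions and horizon $H$. The entropic risk of its total utility, with parameter $\alpha=-\beta<0$, must be at least $B$. Ghosh and Moharrami (2025) proved regret and violation bounds of order $K^{3/4}$, both carrying the factor $(e^{\beta H}-1)/\beta$. We give a polynomial-time algorithm with regret $\tilde{\mathcal O}(\sqrt{H^3SAK})$ and violation
$$\tilde{\mathcal O}\Big(\tfrac1\beta\sqrt{(e^{\beta B}-1)(1-e^{-\beta(H-B)})\,HSAK}+\tfrac{e^{\beta B}-1}{\beta}HSA+1\Big).$$
We assume only feasibility, and errors may not cancel across episodes. A refined form of the violation bound is minimax optimal, up to logarithmic factors, for every $K$, every $\beta$ and every $1\le B\le H-2$. Thus the exponent is set by the threshold rather than the horizon. Moreover, at every strictly milder level of risk aversion, the violation of the same run is only polylogarithmic in $K$. For $1\le B\le H/2$, the algorithm is minimax optimal, up to logarithmic factors, at all these levels simultaneously.

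## 1. Introduction

Reinforcement Learning (RL) agents often have to meet a safety requirement while they learn. Constrained Markov Decision Processes (CMDPs) express it as a bound on an expected utility (Altman, 1999). An expectation can hide rare and severe losses, which motivates constraining a risk measure instead.

Ghosh and Moharrami (2025) initiated the online study of CMDPs with an entropic risk constraint. Let $V_{g,\max}=(e^{|\alpha|H}-1)/|\alpha|$. Their primal-dual algorithm has regret $\tilde{\mathcal O}((V_{g,\max}+\sqrt{H^4S^2A})K^{3/4})$ and violation $\tilde{\mathcal O}(V_{g,\max}\sqrt{H^3S^2A}\,K^{3/4})$. They assume that some optimal policy is Markov on an augmented state space, and they leave open both a better rate in $K$ and bounds without cancellation. We know of no published improvement, and we ask:

*How much violation of an entropic risk constraint is unavoidable during learning?*

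**Our Contributions**:

- We bound the cancellation-free regret by $\tilde{\mathcal O}(\sqrt{H^3SAK})$, independently of $\alpha$. The leading term of our cancellation-free violation is $\tilde{\mathcal O}(|\alpha|^{-1}e^{|\alpha|B/2}\sqrt{HSAK})$. We need neither Slater's condition nor an assumption on the optimal policy.
- We prove a matching lower bound on violation for every $K$. It covers the exponentially long initial phase in which a square-root bound says nothing, and it holds even when cancellation is allowed.
- We show that the $\sqrt K$ growth occurs only at the prescribed risk level. At any $\alpha'\in(\alpha,0)$, the violation of the same policies is polylogarithmic in $K$. For $B\le H/2$ we give a matching lower bound, including the crossover as $\alpha'\to\alpha$.

### 1.1. Related Works

**Risk Sensitive RL:** Regret bounds for the unconstrained entropic objective appear in Fei et al. (2021) and Liang and Luo (2024). Essakine and Vernade (2026) use the variance of the exponentiated return to halve the exponent in best-policy identification, and their lower bound uses rare failures. Both ideas appear here. Their exponent involves the largest attainable return, whereas ours involves $B$. Adding accumulated utility to the state is classical (Bäuerle and Ott, 2011), and Wang et al. (2023) use it for regret minimization. Optimism by shifting an empirical distribution function appears in Keramati et al. (2020) and Liang and Luo (2024).

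**Constrained RL:** For risk-neutral constraints, cancellation-free $\sqrt K$ bounds go back to Efroni et al. (2020), and Liu et al. (2026) give near-optimal sample complexity. Our search for a multiplier within each episode follows Ghosh et al. (2024), Kitamura et al. (2025) and Zhou (2026). Applied as black boxes to the augmented model, risk-neutral results would pay for the number of augmented states and for the full range of the exponential utility. Linear formulations of risk constraints on an augmented space are also known (Haskell and Jain, 2015; Moghimi and Pires, 2026).

**Minimax RL:** We take doubling batches and the union bound over their profiles from Zhang et al. (2024). We also use the total-variance argument of Azar et al. (2017) and the waiting construction of Domingues et al. (2021).

## 2. Problem Formulation

We use the model of Ghosh and Moharrami (2025). There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. The kernels $P_h(\cdot|s,a)$ are unknown. The rewards $r_h(s,a)$ and utilities $g_h(s,a)$ are deterministic, lie in $[0,1]$, and are revealed only at visited pairs. Policies may be randomized and history dependent. Write $D=HSA$ and $G=\sum_{h=1}^H g_h(s_h,a_h)$. For $\eta>0$, set
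$$V_r^\pi=\mathbb E_\pi\sum_{h=1}^Hr_h(s_h,a_h),\qquad \mathrm{ER}_\eta(\pi)=-\frac1\eta\log\mathbb E_\pi e^{-\eta G}.$$
Given $\beta=|\alpha|$ and $B\in(0,H]$, the benchmark is
$$V^*=\sup\{V_r^\pi:\ \mathrm{ER}_\beta(\pi)\ge B\}.\tag{1}$$
Our only assumption is that (1) is feasible.

**Learning Metric**: Let $\pi^k$ be the policy of episode $k$. For $\eta\in(0,\beta]$, define
$$\mathrm{Regret}^+(K)=\sum_{k=1}^K(V^*-V_r^{\pi^k})_+,\qquad \mathrm{Violation}^+_\eta(K)=\sum_{k=1}^K(B-\mathrm{ER}_\eta(\pi^k))_+.$$
The metrics $\mathrm{Regret}(K)$ and $\mathrm{Violation}(K)$ of Ghosh and Moharrami take $\eta=\beta$ and omit the positive parts, so they are no larger. The risk of $\pi^k$ includes all of its internal randomization.

## 3. Solution Methodology

There are three obstacles: the constraint is nonlinear, optimal policies need memory, and the exponential utility has a large range. We treat them in turn.

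### 3.1. Expected-Utility Representation

Define
$$\psi_\eta(x)=\frac{1-e^{\eta(B-x)}}{\eta},\quad \ell_\eta(z)=\frac{\log(1+\eta z)}{\eta},\quad U_\eta^-=\frac{e^{\eta B}-1}{\eta},\quad U_\eta^+=\frac{1-e^{-\eta(H-B)}}{\eta}.$$
Substitution gives
$$B-\mathrm{ER}_\eta(\pi)=\ell_\eta\big(-\mathbb E_\pi\psi_\eta(G)\big).\tag{2}$$
The constraint in (1) is therefore $\mathbb E_\pi\psi_\beta(G)\ge0$, which is linear in the law of the trajectory.

The function $\psi_\eta$ is concave and increasing, vanishes at $B$, and maps $[0,H]$ onto $[-U_\eta^-,U_\eta^+]$. Since $\psi_\eta(x)=\int_0^{x-B}e^{-\eta t}dt$, we have $\psi_\beta(x)\le\psi_\eta(x)\le x-B$ for $\eta\le\beta$. In particular, $U_\eta^-\ge B$ and $U_\eta^+\le H-B$. The function $\ell_\eta$ is concave and increasing, with $\ell_\eta(0)=0$, $\ell_\eta(z)\le z$ and $\ell_\eta(U^-_\eta)=B$.

### 3.2. Augmented CMDP

Let $\hat g_h$ be $g_h$ rounded up to a multiple of $1/(HK)$. We append $c_h=\sum_{i<h}\hat g_i(s_i,a_i)$ to the state. It lies in $\mathcal C_h$, the set of multiples of $1/(HK)$ in $[0,h-1]$. Put $\mathcal C=\mathcal C_{H+1}$ and $\hat G=c_{H+1}$, so that
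$$G\le\hat G\le G+1/K.\tag{3}$$

### 3.3. Closeness of Distributions

To control all risk levels at once, we compare the law of $\hat G$ with a nearly feasible law.

**Definition 3.1.** Let $Y,Y'$ be finitely supported random variables, and let $F$ be the distribution function of $Y$. Then $Y'$ is *$\gamma$-close* to $Y$ if
$$|\mathbb P(Y'\le x)-F(x)|\le\sqrt{F(x)(1-F(x))\gamma}+\gamma\quad\text{for all }x.$$

This relation is preserved when a nondecreasing function is applied to both variables. Put $J=2+\log K$.

**Lemma 3.2.** *Suppose $Y,Y'$ lie in an interval of length $\rho$, and $Y'$ is $\gamma$-close to $Y$ with $\gamma\ge1/K$. Then $|\mathbb EY'-\mathbb EY|\le J\sqrt{\gamma\operatorname{Var}Y}+2\rho\gamma$.*

## 4. Algorithm

Fix $\delta\in(0,1)$ and set
$$\Lambda=\{0,\tfrac1K,\tfrac2K,\dots,HK\},\qquad M=\lceil\log_2(2K)\rceil,\qquad L=\log\big(48D^2M|\Lambda||\mathcal C|^2/\delta\big).$$
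All ties are broken by a fixed rule. For a distribution $q$ and a vector $v$, we write $qv=\sum_sq(s)v(s)$.

**Batches**: Batch $l\ge0$ of a triple $(h,s,a)$ consists of its visits numbered $2^l,\dots,2^{l+1}-1$. In each episode, a previously visited triple uses only its latest complete batch. Let $n$ be the size of this batch and $\hat p$ its empirical next-state law. Set $\bar r=r_h(s,a)$, $\bar g=\hat g_h(s,a)$ and
$$\varphi(x)=\Big(x-\sqrt{3Lx(1-x)/n}-3L/n\Big)_+,\qquad x\in[0,1].$$
For an unvisited triple, set $\bar r=\bar g=1$ and $\varphi\equiv0$, and let $\hat p$ be uniform. In both cases $\varphi$ is convex and $0\le\varphi(x)\le x$, so $\varphi$ is nondecreasing.

**Optimistic transitions**: For each triple, let
$$\mathcal Q=\{q\in\Delta(\mathcal S):\ q(E)\ge\varphi(\hat p(E))\text{ for all }E\subseteq\mathcal S\}.$$
Given $v\in\mathbb R^S$, sort the states by increasing $v$, and let $E_i(v)$ contain the first $i$ of them. Let $q[v]$ be the distribution that gives mass $\varphi(\hat p(E_i(v)))$ to $E_i(v)$ for each $i<S$.

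**Lemma 4.1.** *We have $q[v]\in\mathcal Q$. If a distribution $p$ satisfies $p(E_i(v))\ge\varphi(\hat p(E_i(v)))$ for all $i<S$, then $q[v]v\ge pv$. In particular, $q[v]$ maximizes $qv$ over $\mathcal Q$.*

The set $\mathcal Q$ need not contain the true kernel. It only has to be optimistic in polynomially many fixed directions.

**Planning**: For $\lambda\in\Lambda$, the routine $\mathrm{Plan}(\lambda)$ starts from $V^\lambda_{r,H+1}=0$ and $V^\lambda_{g,H+1}(s,c)=\psi_\beta(c)$. For $h=H,\dots,1$ and each $(s,c,a)$ with $c\in\mathcal C_h$, it uses the data of $(h,s,a)$ to compute
$$v_j=V^\lambda_{j,h+1}(\cdot,c+\bar g)\ \ (j=r,g),\qquad Q_r(s,c,a)=\bar r+q[v_r]v_r,\qquad Q_g(s,c,a)=q[v_g]v_g.$$
It then sets $\pi^\lambda_h(s,c)=\arg\max_a(Q_r+\lambda Q_g)(s,c,a)$ and $V^\lambda_{j,h}(s,c)=Q_j(s,c,\pi_h^\lambda(s,c))$. It returns $\pi^\lambda$, $R_\lambda=V^\lambda_{r,1}(s_1,0)$ and $Y_\lambda=V^\lambda_{g,1}(s_1,0)$. Note that $0\le V^\lambda_{r,h}\le H-h+1$ and $Y_\lambda\le H$.

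> **Algorithm 1.** In each episode $k=1,\dots,K$:
> 1. If $Y_0\ge0$, let $\mu_k$ be the point mass at $0$.
> 2. Otherwise, if $Y_{HK}<0$, let $\mu_k$ be the point mass at $HK$.
> 3. Otherwise, bisect on $\Lambda$ to find adjacent $\lambda'<\lambda''$ with $Y_{\lambda'}<0\le Y_{\lambda''}$. Let $\mu_k$ be the law on $\{\lambda',\lambda''\}$ with $\mathbb E_{\mu_k}Y_\lambda=0$.
> 4. Draw $\lambda\sim\mu_k$ and follow $\pi^\lambda$, computing $c_h$ from the observed utilities. Then update the batches.

Bisection maintains a sign change and needs no monotonicity. The policy $\pi^k$ is the mixture in step 4. It has the same trajectory law as the history-dependent policy that draws each action from its conditional law under the mixture.

**Computational Cost**: One call to Plan takes $\mathcal O(H|\mathcal C|S^2A)$ arithmetic operations. Replanning is needed only after a batch is completed, which happens at most $DM$ times. The total cost is $\tilde{\mathcal O}(H^4S^3A^2K)$ operations, whatever the value of $\beta$.

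## 5. Analysis

### 5.1. Main Result

For $\eta\in(0,\beta]$, define
$$z_\eta(t)=\min\Big\{U_\eta^-,\ \ U_\eta^-t+\min\Big\{\sqrt{U_\eta^-U_\eta^+t},\ \frac{U_\eta^-t}{(\beta-\eta)B}\Big\}\Big\},\qquad \mathfrak V_\eta(K)=K\,\ell_\eta\big(z_\eta(D/K)\big).$$
The fraction is omitted when $\eta=\beta$. Let $\iota=412J^4ML=\mathcal O(\log^6(2DK/\delta))$.

**Theorem 5.1.** *Suppose (1) is feasible. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}^+(K)\le2\sqrt{\iota H^3SAK}$$
*and, simultaneously for all $\eta\in(0,\beta]$,*
$$\mathrm{Violation}_\eta^+(K)\le4K\ell_\eta\big(z_\eta(\iota D/K)\big)+3\le4\iota\,\mathfrak V_\eta(K)+3.$$
*In particular,*
$$\mathrm{Violation}_\beta^+(K)\le4\sqrt{\iota\,U_\beta^-U_\beta^+\,HSAK}+4\iota\,U_\beta^-HSA+3,\tag{4}$$
$$\mathrm{Violation}_\eta^+(K)\le4\iota\,U_\eta^-\Big(1+\frac1{(\beta-\eta)B}\Big)HSA+3\qquad(\eta<\beta).\tag{5}$$

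**Theorem 5.2.** *There is a universal $c_0>0$ with the following property. Let $S\ge4$, $A\ge2$, $H\ge8$, $K\ge1$, $\beta>0$ and $0<B\le H-2$. For every algorithm, each statement below holds on some feasible instance.*

*(a) If $B\le H/2$ and $\eta\in(0,\beta]$, then $\mathbb E\,\mathrm{Violation}^+_\eta(K)\ge c_0\mathfrak V_\eta(K)$.*

*(b) $\mathbb E\,\mathrm{Violation}(K)\ge c_0\mathfrak V_\beta(K)/\log H$. The factor $\log H$ can be dropped if $B\le H/2$ or $K\ge DU_\beta^-/U_\beta^+$.*

*(c) $\mathbb E\,\mathrm{Regret}(K)\ge c_0\min\{HK,\sqrt{H^3SAK}\}$.*

Part (c) is the known risk-neutral rate (Domingues et al., 2021). Taking $\delta=1/(HK)$ turns Theorem 5.1 into a bound in expectation. Since $\mathfrak V_\eta(K)\ge B\min\{K,D\}$, additive constants are absorbed when $B\ge1$. The two theorems then match up to logarithmic factors.

To compare with Ghosh and Moharrami (2025), note that
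$$\sqrt{U_\beta^-U_\beta^+}\le\min\big\{e^{\beta B/2}/\beta,\ \tfrac12e^{-\beta H/2}V_{g,\max}\big\}.$$
Up to logarithms, the leading term of (4) is therefore smaller than their bound by a factor of at least $e^{\beta H/2}H\sqrt S\,K^{1/4}$. For every $K$ we also have $\mathfrak V_\beta(K)\le2V_{g,\max}\sqrt{HSAK}$. When $\beta B\ge1$, $\beta(H-B)\ge1$ and $K\ge D$, the rate takes the form
$$\mathfrak V_\beta(K)\asymp\frac K\beta\log\Big(1+\sqrt{e^{\beta B}HSA/K}\Big).$$

### 5.2. Proof Outline

We deduce Theorem 5.1 from three lemmas. All lemmas, and Theorem 5.2, are proved in the appendices.

The routine $\mathrm{Plan}(\lambda)$ defines a fictitious augmented MDP with transitions $q[v_g]$ and increments $\bar g$. Let $\tilde G_k\in\mathcal C$ be the final value of $c$ when $\lambda\sim\mu_k$ and $\pi^\lambda$ is run in this model. Then $\mathbb E\psi_\beta(\tilde G_k)=\mathbb E_{\mu_k}Y_\lambda$. Let $\hat G_k$ have the law of $\hat G$ under $\pi^k$ in the true model. Both laws are conditional on the earlier episodes.

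**Step 1**: The plan is optimistic and nearly feasible.

**Lemma 5.3.** *With probability at least $1-\delta/3$, for all $k$, $\mathbb E_{\mu_k}R_\lambda\ge V^*-H/K$ and $\mathbb E\psi_\beta(\tilde G_k)\ge-1/K$.*

**Step 2**: The fictitious and true laws are close. The size of $\mathcal C$ enters only through $L$.

**Lemma 5.4.** *There are random variables $\gamma_k\ge1/K$ such that $\hat G_k$ is $\gamma_k$-close to $\tilde G_k$ and $|\mathbb E_{\mu_k}R_\lambda-V_r^{\pi^k}|\le2H\sqrt{\gamma_k}$. With probability at least $1-2\delta/3$, they satisfy $J^2\sum_k\gamma_k\le\iota D$.*

**Step 3**: Feasibility limits the variance. For $\eta<\beta$, a law that is feasible at level $\beta$ has slack at level $\eta$, and this slack grows with the variance. It absorbs the square-root part of the estimation error, so (5) needs no Slater margin.

**Lemma 5.5.** *Let $\tilde G,\hat G$ take values in $\mathcal C$. Suppose $\mathbb E\psi_\beta(\tilde G)\ge-1/K$ and $\hat G$ is $\gamma$-close to $\tilde G$, with $\gamma\ge1/K$. Then, for all $\eta\in(0,\beta]$,*
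$$-\mathbb E\psi_\eta(\hat G)\le4z_\eta(J^2\gamma)+2/K.$$

We now work on the events of Lemmas 5.3 and 5.4.

**Regret Bound**: By Cauchy–Schwarz and $J\ge2$,
$$\mathrm{Regret}^+(K)\le H+2H\sum_k\sqrt{\gamma_k}\le H+H\sqrt{\iota DK}\le2H\sqrt{\iota DK}.$$

**Violation Bound**: By (2), (3) and Lemma 5.5,
$$(B-\mathrm{ER}_\eta(\pi^k))_+\le\ell_\eta\big(4z_\eta(J^2\gamma_k)+2/K\big)+1/K\le4\ell_\eta\big(z_\eta(J^2\gamma_k)\big)+3/K.$$
The function $\ell_\eta\circ z_\eta$ is concave, nondecreasing and zero at zero. Summing and applying Jensen's inequality gives the first violation bound, and concavity with $\iota\ge1$ gives the second. Finally, $\ell_\eta(z)\le z$ gives (4) and (5). $\square$

## 6. Extension

**Tail probabilities**: A feasible policy satisfies $\mathbb P(G\le B-x)\le e^{-\beta x}$. Our policies inherit this bound with no exponential cost. By Lemma 5.3, $\mathbb Ee^{\beta(B-\tilde G_k)}\le e^{\beta/K}$, so $\mathbb P(\tilde G_k\le B-x-1/K)\le e^{-\beta x}$. Lemma 5.4, (3) and Cauchy–Schwarz then give, on the same event and for all $x\ge0$,
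$$\sum_{k=1}^K\Big(\mathbb P_{\pi^k}(G\le B-x-2/K)-e^{-\beta x}\Big)_+\le\sqrt{\iota e^{-\beta x}HSAK}+\iota HSA.$$

**Polylogarithmic violation at the prescribed level**: Suppose (1) remains feasible for some $\beta'>\beta$. Running Algorithm 1 with $\beta'$ makes the violation at level $\beta$ polylogarithmic in $K$, by (5). The regret is then measured against the best policy that is feasible at level $\beta'$.

**A known safe action does not remove the exponent**: Let $S\ge5$, and take the instances for Theorem 5.2(b) on $S-1$ states, in the notation of Appendix E. Redirect one initial action to a new absorbing state, so that it gives total utility $H$ and total reward $0$. Let every other trajectory earn reward $H$.

If $\pi^k$ takes this action with probability $\phi_k$, its regret is $H\phi_k$. By (2) and concavity, its violation is at least $(1-\phi_k)m_k\ell_\beta(Z)-\phi_k(H-B)$. Since $\ell_\beta(Z)\le B$, this is at least $m_k\ell_\beta(Z)-H\phi_k$. Lemma E.1 still applies, because its proof needs only an upper bound on the probability of entering a context. Hence $\mathrm{Regret}(K)+\mathrm{Violation}(K)$ obeys the lower bound in (b), up to a constant.

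## 7. Conclusion and Future Work

We have determined the minimax regret and violation under an entropic risk constraint, up to logarithmic factors, for $1\le B\le H-2$. We have also shown that violation at any milder risk level grows only polylogarithmically.

We did not optimize the logarithms. The lower bound for $\eta<\beta$ is proved only for $B\le H/2$, and we give none for $B>H-2$. The algorithm knows $K$, its cost is counted in real arithmetic, and we have not evaluated it empirically. Random utilities, several constraints and function approximation are not treated here.

## References

- Altman (1999). *Constrained Markov Decision Processes*. Chapman & Hall.
- Audibert, Munos, Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
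- Bäuerle, Ott (2011). Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*
- Bhatia, Davis (2000). A better bound on the variance. *Amer. Math. Monthly*.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Efroni, Mannor, Pirotta (2020). Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
- Essakine, Vernade (2026). Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.
- Fei, Yang, Chen, Wang (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*.
- Ghosh, Moharrami (2025). Online learning in risk sensitive constrained MDP. *ICML*.
- Ghosh, Zhou, Shroff (2024). Towards achieving sub-linear regret and hard constraint violation in model-free RL. *AISTATS*.
- Haskell, Jain (2015). A convex analytic approach to risk-aware Markov decision processes. *SIAM J. Control Optim.*
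- Keramati, Dann, Tamkin, Brunskill (2020). Being optimistic to be conservative: quickly learning a CVaR policy. *AAAI*.
- Kitamura et al. (2025). Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. *NeurIPS*.
- Liang, Luo (2024). Bridging distributional and risk-sensitive reinforcement learning with provable regret bounds. *JMLR*.
- Liu, Li, Yang (2026). Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076.
- Moghimi, Pires (2026). Utility-constrained policy optimization. arXiv:2606.14029.
- Shapley (1971). Cores of convex games. *Int. J. Game Theory*.
- Wang, Kallus, Sun (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*.
- Zhang, Chen, Lee, Du (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
- Zhou (2026). Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497.

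## A. Proof of Lemma 3.2 and Lemma 4.1

**Lemma 3.2.** Let $\sigma^2=\operatorname{Var}Y$. Integrating the difference of the distribution functions over the interval gives
$$|\mathbb EY'-\mathbb EY|\le\sqrt\gamma\int\sqrt{F(1-F)}\,dx+\rho\gamma.$$
By Chebyshev's inequality, the integrand is at most $\min\{1,\sigma/|x-\mathbb EY|\}$. The region $|x-\mathbb EY|\le\sigma\sqrt K$ contributes at most $2\sigma(1+\log\sqrt K)=J\sigma$ to the integral. The rest contributes at most $\rho/\sqrt K\le\rho\sqrt\gamma$. $\square$

**Lemma 4.1.** This is the greedy construction of Shapley (1971). Let $s_{(i)}$ be the $i$-th state in the sorted order, and write $E_i=E_i(v)$. For $s_{(i)}\in E$, convexity of $\varphi$ gives
$$q[v]\big(s_{(i)}\big)\ge\varphi(\hat p(E_i))-\varphi(\hat p(E_{i-1}))\ge\varphi(\hat p(E\cap E_i))-\varphi(\hat p(E\cap E_{i-1})).$$
Summing over $E$ shows that $q[v]\in\mathcal Q$. The remaining claims follow from the identity
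$$pv=v(s_{(S)})-\sum_{i<S}p(E_i)\big(v(s_{(i+1)})-v(s_{(i)})\big),$$
which holds for every distribution $p$. $\square$

## B. Proof of Lemma 5.3

Here and in Appendix C, we generate transitions from a *table*. Each triple has its own independent i.i.d. sequence from $P_h(\cdot|s,a)$, and its $i$-th visit reads the $i$-th entry. This leaves the law of the interaction unchanged, and it defines every batch $l<M$ whether or not it is observed.

Define deterministic functions by $W^\lambda_{H+1}(s,c)=\lambda\psi_\beta(c)$ and
$$W_h^\lambda(s,c)=\max_a\big\{r_h(s,a)+P_h(\cdot|s,a)W^\lambda_{h+1}(\cdot,c+\hat g_h(s,a))\big\}.$$
They are nondecreasing in $c$. By dynamic programming, $W_1^\lambda(s_1,0)\ge V_r^\pi+\lambda\mathbb E_\pi\psi_\beta(\hat G)$ for every history-dependent $\pi$. Taking $\pi$ feasible and using $\hat G\ge G$ gives $W_1^\lambda(s_1,0)\ge V^*$.

Consider the event that
$$P_h(E|s,a)\ge\varphi(\hat p(E)),\qquad E=E_i\big(W^\lambda_{h+1}(\cdot,c)\big),$$
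for all triples, batches $l<M$, $\lambda\in\Lambda$, $c\in\mathcal C_{h+1}$ and $i<S$. These sets are deterministic. By Lemma F.2, the event fails with probability at most $3DMS|\Lambda||\mathcal C|e^{-L}\le\delta/3$.

On this event, we show by backward induction that $V^\lambda_{r,h}+\lambda V^\lambda_{g,h}\ge W^\lambda_h$ in every episode. Equality holds at $H+1$. Fix $(s,c,a)$, and put $w=W_{h+1}^\lambda(\cdot,c+\bar g)$ and $p=P_h(\cdot|s,a)$. Lemma 4.1 and the induction hypothesis give
$$Q_r+\lambda Q_g\ge\bar r+q[w]v_r+\lambda\,q[w]v_g\ge\bar r+q[w]w\ge\bar r+pw.$$
This also covers unvisited triples, where $\varphi\equiv0$. Since $\bar r\ge r_h(s,a)$ and $\bar g\ge\hat g_h(s,a)$, maximizing over $a$ completes the induction.

Thus $R_\lambda+\lambda Y_\lambda\ge V^*$ for all $\lambda\in\Lambda$. We check the three branches of Algorithm 1.

1. In the first, $R_0\ge V^*$ and $Y_0\ge0$.
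2. In the second, $R_{HK}\ge V^*$ and $Y_{HK}\ge(V^*-R_{HK})/(HK)\ge-1/K$.
3. In the third, $\mathbb E_{\mu_k}Y_\lambda=0$. Hence $\mathbb E_{\mu_k}[\lambda Y_\lambda]=(\lambda''-\lambda')\mu_k(\lambda'')Y_{\lambda''}\le H/K$, and so $\mathbb E_{\mu_k}R_\lambda\ge V^*-H/K$. $\square$

## C. Proof of Lemma 5.4

**Test vectors.** A *configuration* assigns to each triple a batch index in $\{-1,0,\dots,M-1\}$, where $-1$ means unvisited. A configuration and the table determine $\mathrm{Plan}(\lambda)$ for every $\lambda$.

For $x\in\mathcal C$, let $F^\lambda_{x,h}(s,c)$ be the probability that $c_{H+1}\le x$ when $\pi^\lambda$ is run in the fictitious model from $(s,c)$ at stage $h$. The *stage-$h$ test vectors* of the configuration are
$$V^\lambda_{r,h+1}(\cdot,c)/H\quad\text{and}\quad F^\lambda_{x,h+1}(\cdot,c),\qquad\lambda\in\Lambda,\ c\in\mathcal C_{h+1},\ x\in\mathcal C.$$
They lie in $[0,1]^S$. For a fixed configuration, they depend only on the table at stages after $h$.

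Consider a batch of size $n$ with true law $p$, and a vector $v\in[0,1]^S$ with $\sigma^2=\operatorname{Var}_p(v)$. Let $\xi(v)$ be the least $\xi\ge0$ such that
$$|(\hat p-p)v|\le\sqrt{2\sigma^2\xi/n}+\xi/n,\qquad \operatorname{Var}_{\hat p}(v)\le2\sigma^2+\xi/n.\tag{6}$$
For fixed $v$, Lemma F.1 gives $\mathbb P(\xi(v)>t)\le3e^{-t}$. Hence $\mathbb Ee^{\xi(v)/2}\le4$.

**Union bound over chains.** This step adapts the profile argument of Zhang et al. (2024). A *chain* starts with all indices equal to $-1$ and raises one index by one at each step, until all equal $M-1$. There are at most $D^{DM}$ chains. Each has $DM+1$ configurations, and so at most $N=4DM|\Lambda||\mathcal C|^2$ test vectors per stage.

Fix a chain. For batch $l$ of $(h,s,a)$, let $\Xi_{h,s,a,l}$ be the maximum of $\xi(v)$ over the stage-$h$ test vectors of the chain. Given the table at stages after $h$, these variables are independent over $(s,a,l)$, and each has $\mathbb Ee^{\Xi/2}\le4N$. The variables of later stages do not depend on the stage-$h$ table. Integrating out stages $1,2,\dots,H$ in this order gives
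$$\mathbb E\exp\Big(\tfrac12\sum_{h,s,a,l}\Xi_{h,s,a,l}\Big)\le(4N)^{DM}.$$
Since $4NDe^{-L}=\delta/3$, Markov's inequality and a union bound show that, with probability at least $1-\delta/3$,
$$\sum_{h,s,a,l}\Xi_{h,s,a,l}\le2DML\quad\text{for every chain.}\tag{7}$$

**Definition of $\gamma_k$.** Suppose $(h,s,a)$ uses a batch of size $n$ in episode $k$. Let $\xi$ be the maximum of $\xi(v)$, for that batch, over the stage-$h$ test vectors of the current configuration. Put
$$\zeta_h^k(s,a)=\min\{1,\ 5J^2(3L+\xi)/n\}.$$
For an unvisited triple, put $\zeta_h^k(s,a)=1$. These numbers are determined by the earlier episodes. Let $\mathbb E_k$ denote expectation given those episodes, abbreviate $\zeta_h^k=\zeta_h^k(s_h^k,a_h^k)$, and set
$$\Gamma_k=\frac1K+\mathbb E_k\sum_h\zeta_h^k,\qquad\gamma_k=4\Gamma_k.$$

The configurations used by the algorithm are coordinatewise nondecreasing, so they lie on one chain. A triple is visited at most once with index $-1$, and at most $2^{l+1}$ times with index $l$. On the event (7), therefore,
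$$\sum_{k,h}\zeta_h^k\le D+10J^2\sum_{h,s,a,l}(3L+\Xi_{h,s,a,l})\le51J^2DML.$$

For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le1-\mathbb EX/2\le e^{-\mathbb EX/2}$. Apply this conditionally to $X=\frac1H\sum_h\zeta_h^k$ in each episode, and use Markov's inequality. With probability at least $1-\delta/3$,
$$\sum_k\mathbb E_k\sum_h\zeta_h^k\le2\sum_{k,h}\zeta_h^k+2H\log(3/\delta).$$
On both events, $\sum_k\Gamma_k\le103J^2DML$. This is the claimed bound $J^2\sum_k\gamma_k\le\iota D$.

**One-step error.** Consider a visited triple, a current test vector $v$ and any $q\in\mathcal Q$. Apply the definition of $\mathcal Q$ to a set and to its complement. This shows that $v$ under $q$ is $(3L/n)$-close to $v$ under $\hat p$. Also $3L/n\ge1/K$. With $\chi=(3L+\xi)/n$, Lemma 3.2 and (6) give
$$|(q-p)v|\le\sqrt{\frac{2\sigma^2\xi}n}+\frac\xi n+J\sqrt{\frac{3L}n\Big(2\sigma^2+\frac\xi n\Big)}+\frac{6L}n\le\sqrt2(1+J)\sigma\sqrt\chi+\Big(2+\frac J2\Big)\chi.$$
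Since $J\ge2$ and $|(q-p)v|\le1$, it follows that
$$|(q-p)v|\le\sigma\sqrt{\zeta_h^k(s,a)}+\zeta_h^k(s,a).\tag{8}$$

**Error of an episode.** Along the true trajectory of episode $k$, let $X_1,\dots,X_{H+1}\in[0,1]$ be either of the processes
$$X_h=F^\lambda_{x,h}(s_h,c_h)\qquad\text{or}\qquad X_h=\frac1H\Big(\sum_{i<h}r_i(s_i,a_i)+V^\lambda_{r,h}(s_h,c_h)\Big).$$
Given $\lambda$ and the history through $(s_h,a_h)$, let $X_h-e_h$ and $\sigma_h^2$ be the conditional mean and variance of $X_{h+1}$.

At a previously visited triple, $e_h=(q-p)v$ and $\sigma_h^2=\operatorname{Var}_p(v)$ for a test vector $v$ and some $q\in\mathcal Q$. At an unvisited triple, $|e_h|\le1=\zeta_h^k$. Put $\mathcal E=\mathbb E_k\sum_h|e_h|$ and $\mathcal W=\mathbb E_k\sum_h\sigma_h^2$. By (8) and Cauchy–Schwarz,
$$\mathcal E\le\sqrt{\mathcal W\Gamma_k}+\Gamma_k.$$

Let $\Phi(x)=x(1-x)$ and $\bar X=\mathbb E_kX_1$. The conditional mean of $\Phi(X_{h+1})$ is
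$$\Phi(X_h-e_h)-\sigma_h^2\le\Phi(X_h)+|e_h|-\sigma_h^2.$$
Summing over $h$, and using $\Phi\ge0$ and Jensen's inequality, gives $\mathcal W\le\Phi(\bar X)+\mathcal E$. Since $\sqrt{\mathcal E\Gamma_k}\le(\mathcal E+\Gamma_k)/2$, we conclude that
$$|\mathbb E_kX_{H+1}-\bar X|\le\mathcal E\le2\sqrt{\Phi(\bar X)\Gamma_k}+3\Gamma_k\le\sqrt{\Phi(\bar X)\gamma_k}+\gamma_k.$$

For the first process, $\bar X=\mathbb P(\tilde G_k\le x)$ and $\mathbb E_kX_{H+1}=\mathbb P(\hat G_k\le x)$. This proves closeness, as both laws are supported on $\mathcal C$. The second process gives
$$|\mathbb E_{\mu_k}R_\lambda-V_r^{\pi^k}|\le H\min\{1,\sqrt{\gamma_k}+\gamma_k\}\le2H\sqrt{\gamma_k}.\qquad\square$$

## D. Proof of Lemma 5.5

Write $U^\pm=U_\eta^\pm$, $\epsilon=J^2\gamma$ and $d=-\mathbb E\psi_\eta(\hat G)$. Clearly $d\le U^-$.

Let $f$ be nondecreasing on $[0,H]$, with $\psi_\beta\le f\le\psi_\eta$ and range of length at most $\rho$. Then $y=\mathbb Ef(\tilde G)\ge-1/K$, and Lemma 3.2 gives
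$$d\le-y+\sqrt{\epsilon\,\mathbb E[f(\tilde G)^2]}+\rho\epsilon.\tag{9}$$

**The square-root bound.** Take $f=\psi_\eta$ and $\rho=U^-+U^+$. As in Bhatia and Davis (2000), the inequality $(U^+-f)(f+U^-)\ge0$ gives $\mathbb E[f(\tilde G)^2]\le U^-U^+ +\rho|y|$. Also $\sqrt{\epsilon\rho|y|}\le|y|+\rho\epsilon/4$ and $|y|-y\le2/K$. Thus (9) yields
$$d\le2/K+\sqrt{U^-U^+\epsilon}+\tfrac54(U^-+U^+)\epsilon.$$
If $U^+\epsilon\le U^-$, then $U^+\epsilon\le\sqrt{U^-U^+\epsilon}$. Otherwise $d\le U^-\le\sqrt{U^-U^+\epsilon}$. In both cases,
$$d\le2/K+\tfrac94\sqrt{U^-U^+\epsilon}+\tfrac54U^-\epsilon.\tag{10}$$

**The linear bound.** Let $\eta<\beta$ and $\theta=U^-/((\beta-\eta)B)$. Then $\theta\ge1/(\beta-\eta)\ge1/\beta$. Take $f=\min\{\psi_\eta,2/\beta\}$, which dominates $\psi_\beta$ because $\psi_\beta<1/\beta$. We claim that
$$f^2\le6\theta(f-\psi_\beta)\quad\text{on }[0,H].\tag{11}$$

Where $\psi_\eta>2/\beta$, we have $f^2=4/\beta^2$ and $f-\psi_\beta\ge1/\beta$, so (11) holds.

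On the remaining interval, $f=\psi_\eta$, and both $f^2$ and $f-\psi_\beta$ vanish at $B$. By Cauchy's mean value theorem, it suffices to bound the ratio of their derivatives,
$$\frac{2\psi_\eta(x)}{1-e^{(\beta-\eta)(B-x)}},\qquad x\ne B.$$

- For $x<B$, concavity gives $|\psi_\eta(x)|\le U^-(B-x)/B$. The denominator has modulus at least $(\beta-\eta)(B-x)$. So the ratio is at most $2\theta$.
- For $x>B$, use $1/(1-e^{-t})\le1+1/t$ and $\psi_\eta(x)\le\min\{2/\beta,x-B\}$. The ratio is at most $4/\beta+2/(\beta-\eta)\le6\theta$.

This proves (11). Taking expectations gives $\mathbb E[f(\tilde G)^2]\le6\theta(y+1/K)$. Now use (9) with $\rho=U^-+2\theta$:
$$d\le-y+\big(y+\tfrac1K\big)+\tfrac32\theta\epsilon+(U^-+2\theta)\epsilon=\tfrac1K+U^-\epsilon+\tfrac72\theta\epsilon.$$
Together with (10) and $d\le U^-$, this proves the lemma. $\square$

## E. Proof of Theorem 5.2

Write $t=D/K$. The symbols $\gtrsim$ and $\asymp$ hide universal constants. We repeatedly use $\ell_\eta(mz)\ge m\ell_\eta(z)$ for $m\in[0,1]$ and $z\ge0$.

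### E.1. A Family of Instances

The parameters are:

- an integer $w\in[1,H-2]$;
- probabilities $\nu\in(0,1]$ and $p\in[0,1)$;
- totals $x\in[0,w+1]$ and $y\in(x,\,x+H-1-w]$, with $x=0$ whenever $\nu<1$.

Set
$$\tau=\frac{wSA}{2^{12}K},\qquad\varepsilon=\min\Big\{\frac{1-p}2,\ \max\Big\{\sqrt{\frac{p(1-p)\tau}\nu},\ \frac{(1-p)\tau}\nu\Big\}\Big\}.$$

The states are $s_1$, absorbing *good* and *bad* states, and $S'=S-3$ *contexts*. At step 1, every action leads to a uniformly random context with probability $\nu$. Otherwise the agent stays at $s_1$ for the whole episode.

In a context, at steps $2,\dots,w$, action 1 waits and every other action exits. At step $w+1$, all actions exit. Each context thus has $n=w(A-1)+1\ge2$ exits, which we call *arms*, and $nS'\ge wSA/8$. Context $i$ has one special arm $\vartheta_i$. It leads to the bad state with probability $p$, and every other arm does so with probability $p+\varepsilon$. The remaining probability goes to the good state.

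Each of the first $w+1$ steps pays utility $x/(w+1)$. Afterwards, the good state pays $(y-x)/(H-1-w)$ per step and the bad state pays nothing. As an exception, $s_1$ pays 1 at every step $h\ge2$. So $G$ equals $x$, $y$ or $H-1$, according as the episode ends in the bad state, the good state or $s_1$. Rewards are zero unless stated otherwise.

Let $\pi^k(j|i)$ be the probability that $\pi^k$ uses arm $j$, given that it enters context $i$. If the context cannot be entered, take this distribution to be uniform. Put $m_k=1-\frac1{S'}\sum_i\pi^k(\vartheta_i|i)$.

**Lemma E.1.** *If the $\vartheta_i$ are independent and uniform, then $\mathbb Em_k\ge1/4$ for every algorithm and every $k\le K$.*

*Proof.* The choice of $\varepsilon$ gives $\varepsilon^2\le(p+\varepsilon)(1-p)\tau/\nu$. Bounding the Bernoulli relative entropy by the $\chi^2$ divergence,
$$\mathrm{kl}(p,p+\varepsilon)\le\frac{\varepsilon^2}{(p+\varepsilon)(1-p-\varepsilon)}\le\frac{2\tau}\nu.$$

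Fix $i$ and the special arms of the other contexts. Give each arm its own i.i.d. sequence of outcomes. Let $\mathbb E_j$ correspond to $\vartheta_i=j$, and $\mathbb E_0$ to the model with no special arm in context $i$.

Let $N_j$ count the uses of arm $j$ of context $i$ before episode $k$, and put $n_0=\lfloor8K\nu/(nS')\rfloor$. Define $f_j=1$ if $N_j>n_0$, and $f_j=\pi^k(j|i)$ otherwise. Then $f_j$ depends on the sequence of arm $j$ only through its first $n_0$ entries. By Pinsker's inequality,
$$\mathbb E_j\pi^k(j|i)\le\mathbb E_jf_j\le\mathbb E_0f_j+\sqrt{n_0\tau/\nu}\le\mathbb E_0f_j+\tfrac18.$$
Since $\sum_j\mathbb E_0N_j\le K\nu/S'$, Markov's inequality gives
$$\frac1n\sum_j\mathbb E_0f_j\le\frac1n+\frac{K\nu}{nS'(n_0+1)}\le\frac58.$$
Averaging over the other special arms and over $i$ finishes the proof. $\square$

Define
$$T_\eta=(1-\nu)\psi_\eta(H-1)+\nu\big(p\psi_\eta(x)+(1-p)\psi_\eta(y)\big),\qquad Z=\nu\varepsilon\big(\psi_\eta(y)-\psi_\eta(x)\big).$$
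Then $\mathbb E_{\pi^k}\psi_\eta(G)=T_\eta-m_kZ$. For the violation bounds we always arrange $T_\beta=0$, so the policy that uses the special arms is feasible. By (2), episode $k$ has violation $\ell_\eta(m_kZ-T_\eta)$.

If $\eta=\beta$, this is at least $m_k\ell_\beta(Z)$. If $T_\eta\le Z/8$, its positive part is at least $(m_k-\frac18)\ell_\eta(Z)$. By Lemma E.1, some choice of special arms therefore gives, respectively,
$$\mathbb E\,\mathrm{Violation}(K)\ge\tfrac K4\ell_\beta(Z),\qquad\mathbb E\,\mathrm{Violation}^+_\eta(K)\ge\tfrac K8\ell_\eta(Z).\tag{12}$$

### E.2. The Case $B\le H/2$

Take $\nu=1$, $x=0$ and $w=\lfloor H/4\rfloor-1\ge H/11$, so that $\tau\asymp t$. Every $y\in[B,3H/4]$ is admissible. Write
$$u=U^-_\eta,\quad u'=U^-_\beta,\quad b=\psi_\eta(y),\quad b'=\psi_\beta(y),\quad\kappa=(\beta-\eta)B.$$
Since $3H/4\ge(H+B)/2$ and $\psi_\eta$ is concave, $b$ can take any value in $[0,U_\eta^+/2]$. Set $p=b'/(u'+b')$, so that $T_\beta=0$.

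*First choice: $b=0$.* Then $p=0$, $T_\eta=0$ and $Z\gtrsim u\min\{1,t\}$. If $\kappa>1/8$, this already gives $Z\gtrsim z_\eta(t)$.

*Second choice, for $\kappa\le1/8$.* Take
$$b=\min\Big\{\frac{U_\eta^+}2,\ \frac u{4\tau},\ \frac{u\tau}{2^{12}\kappa^2}\Big\},$$
omitting the last entry if $\kappa=0$. The integral formula for $\psi$ gives $u\le u'\le ue^\kappa$ and
$$b\ge b'\ge b-(\beta-\eta)\int_0^{y-B}se^{-\eta s}ds\ge b-(\beta-\eta)b^2.$$
The last step follows by restricting the double integral $b^2=\iint_{[0,y-B]^2}e^{-\eta(s+s')}\,ds\,ds'$ to $s+s'\le y-B$. Hence
$$1-\omega\le\frac{ub'}{u'b}\le1,\qquad\omega:=\kappa(1+b/B).$$

If $\eta B\ge1$, then $b\le1/\eta\le B$. Otherwise $u\le2B$. In both cases $\omega\le2\kappa(u+b)/u$. The last two entries in the definition of $b$ give $\kappa b\le u/128$, so $\omega\le1/2$.

It follows that $p/(1-p)=b'/u'\in[b/(2u),\,b/u]$. Therefore
$$\frac u{u+b}\le1-p\le\frac{2u}{u+b},\qquad p(1-p)\ge\frac{ub}{2(u+b)^2}.$$
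Consequently,
$$Z=\varepsilon(u+b)\ge\min\{u/2,\sqrt{ub\tau/2}\}=\sqrt{ub\tau/2}\gtrsim\min\Big\{\sqrt{uU_\eta^+t},\ u,\ ut/\kappa\Big\},$$
$$T_\eta=(1-p)\,b\Big(1-\frac{ub'}{u'b}\Big)\le4\kappa b\le\frac{\sqrt{ub\tau}}{16}\le\frac Z8.$$

The better of the two choices has $Z\gtrsim z_\eta(t)$. By (12), this proves (a), and also (b) for $B\le H/2$.

### E.3. The Case $H/2<B\le H-2$

Here $\eta=\beta$, and we drop that subscript. Note that $U^+\le H-B\le B\le U^-$.

Take $x=0$, $w=\lfloor H/2\rfloor$ and $y=H-1-w\in[3H/8,H/2)$. Put
$$\Delta=\psi(y)-\psi(0),\qquad b=\psi(H-1),\qquad d=b-\psi(y).$$
Concavity and $\psi(y)<0$ give $\frac38U^-\le\Delta\le U^-$, $b\ge U^+/2$ and $b<d\le2U^-$.

Set $p=d/(4U^-)\le1/2$ and $\nu=b/(d+p\Delta)$. Then $T=0$, $\nu\ge4b/(5d)$ and $\nu p\ge U^+/(10U^-)$. Hence
$$Z\gtrsim\min\Big\{\frac{U^-U^+}d,\ \sqrt{U^-U^+t}+U^-t\Big\}.\tag{13}$$

If $U^-t\le U^+$, the second entry is at most $2U^+$, while the first is at least $U^+/2$. Thus $Z\gtrsim z(t)$, which proves (b) without the logarithm when $K\ge DU^-/U^+$.

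Now let $U^-t>U^+$, and put $z_0=U^-\min\{1,t\}$, so that $z(t)\le2z_0$. It suffices to find an instance with $T=0$ and $\ell(Z)\gtrsim\ell(z_0)/\log H$.

1. Suppose $\beta z_0>H^2$. Take $\nu=1$, $w=1$, $x=0$, $y=B$ and $p=0$. Then $Z\gtrsim z_0/H$. Since $\beta z_0/H\ge\sqrt{\beta z_0}$, we have $\ell(z_0/H)\ge\ell(z_0)/2$.

2. Suppose $\beta H\le3\log H$. Take $\nu=1$, $w=\lceil H/(8\log H)\rceil$, $x=w-1$, $y=B$ and $p=0$. Then $x\le B/8$ and $\beta x\le3/8$, so
$$-\psi(x)=e^{-\beta x}\int_x^Be^{\beta s}ds\ge\tfrac78e^{-3/8}U^-.$$
Hence $Z\gtrsim z_0/\log H$.

3. Otherwise, use the instance behind (13). We have $d\le e^{\beta(B-y)}/\beta$ and $U^-\ge e^{\beta B}/(2\beta)$, so $U^-/d\ge e^{\beta y}/2\ge H/2$. Also $\beta U^+\ge1-e^{-2\beta}\ge1/H$. Thus $Z\gtrsim\min\{1/\beta,z_0\}$. Finally, $\ell(1/\beta)=\beta^{-1}\log2$, while $\ell(z_0)\le\beta^{-1}\log(1+H^2)$.

By (12), this completes the proof of (b).

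### E.4. Regret

Take $\nu=1$, $x=0$, $p=1/2$, $w=\lfloor H/2\rfloor$ and $y=H-1-w$. Use the payments of Section E.1 as rewards, and set $g\equiv1$, so that every policy is feasible. Episode $k$ has regret $m_k\varepsilon y$, and $\varepsilon y\gtrsim H\min\{1,\sqrt t\}$. Lemma E.1 gives (c). $\square$

## F. Auxiliary Lemmas

Let $X_1,\dots,X_n\in[0,1]$ be i.i.d. with mean $m$ and variance $\sigma^2$. Let $\hat m$ be their average, let $\hat\sigma^2=\frac1n\sum_i(X_i-\hat m)^2$, and let $t>0$.

**Lemma F.1.** *With probability at least $1-3e^{-t}$, both $|\hat m-m|\le\sqrt{2\sigma^2t/n}+t/n$ and $\hat\sigma^2\le2\sigma^2+t/n$.*

*Proof.* By Bernstein's inequality, the first bound fails with probability at most $2e^{-t}$. For the second, note that $n\hat\sigma^2\le\sum_i(X_i-m)^2$ and $\mathbb Ee^{(X_i-m)^2}\le1+(e-1)\sigma^2\le e^{2\sigma^2}$. By Markov's inequality, it fails with probability at most $e^{-t}$. $\square$

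**Lemma F.2** (Audibert et al., 2009, Theorem 1). *With probability at least $1-3e^{-t}$, $|\hat m-m|\le\sqrt{2\hat\sigma^2t/n}+3t/n$.*
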